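\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Id}{\mathtt{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\spn}{span}

\title{Limits of Linear and Rational Closed-Form Solutions\\ to Nuclear Norm Minimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a single constraint $AZB=X$, the nuclear norm is minimized by a formula that is linear in $X$. We study how well formulas can approximate the problem
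\[
\min_{Z\in\R^{n\times n}}\ \norm{Z}_*,\quad\text{s.t.}\quad A_iZB_i=X_i\quad(i=1,\dots,k),
\]
in the worst case. A formula must return a feasible point and be a rational function of the $X_i$, but it may depend arbitrarily on the $A_i$ and $B_i$. For $k=2$, the best approximation ratio of linear formulas is $\frac1\pi\ln n+O(1)$, and rational formulas of degree $n^{o(1)}$ cannot improve even the constant $\frac1\pi$. A bounded ratio requires degree $n^{1/4-o(1)}$, and degree $n^{3+o(1)}$ suffices. For $k=3$, and also for the single Sylvester constraint $AZ-ZB=X$, the best ratio of linear formulas is $(\frac12+o(1))\sqrt n$, the same as for arbitrary linear constraints. The bound for two equations rests on a lemma that extracts a linear formula from a rational one with almost no loss.
\end{abstract}

\section{Introduction}
The nuclear norm is the usual convex substitute for the rank, and minimizing it normally takes an iterative solver. The noiseless Low-Rank Representation (LRR) problem \cite{lrr} is an exception. Liu, Sun and Yan \cite{lsy} proved that
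\begin{equation}\label{eq:lrr}
\min_Z\ \norm{Z}_*,\quad\text{s.t.}\quad AZ=X,
\end{equation}
has, when feasible, a unique minimizer in closed form. Their expression equals $A^\dagger X$, where $A^\dagger$ is the pseudoinverse. They also noted that their method covers $AZB=X$, and Yu and Schuurmans \cite{ys} showed that $A^\dagger XB^\dagger$ is optimal there for every unitarily invariant norm.

One can enlarge this category of problems by adding equations,
\begin{equation}\label{eq:system}
\min_Z\ \norm{Z}_*,\quad\text{s.t.}\quad A_iZB_i=X_i\quad(i=1,\dots,k),
\end{equation}
or by adding a term to the equation in \eqref{eq:lrr}, which gives a Sylvester constraint:
\begin{equation}\label{eq:syl}
\min_Z\ \norm{Z}_*,\quad\text{s.t.}\quad AZ-ZB=X.
\end{equation}
The solution of least Frobenius norm is already suboptimal when one row and one column of a $2\times2$ matrix are prescribed \cite[Example 2]{ys}. Wang, Li and Lim \cite{wll} recently studied this dependence on the norm for generalized matrix nearness problems. They expect no closed forms outside the Frobenius norm, and they turn to iterative methods. Such results do not say how much is lost by using a closed form, or whether a better formula would lose less.

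To make these questions precise, let $\M$ be a nonzero linear map on $\R^{n\times n}$ with range $\Y$, and put
\[
\opt(x)=\min\{\norm{Z}_*:\ \M Z=x\},\qquad x\in\Y.
\]
This is a norm on $\Y$. A \emph{formula of degree $d$} is a quotient $p/q$ of polynomial maps $p:\Y\to\R^{n\times n}$ and $q:\Y\to\R$ of degree at most $d$, with $q\not\equiv0$, that returns feasible points. Its \emph{ratio} is the least $\rho$ for which
\begin{equation}\label{eq:formula}
\M p(x)=q(x)\,x,\qquad \norm{p(x)}_*\le\rho\,|q(x)|\opt(x)\qquad(x\in\Y),
\end{equation}
or $\infty$ if there is none. The formula is \emph{linear} if $p$ is linear and $q=1$. The coefficients may depend on $\M$ in any way, so decompositions of the dictionaries $A_i$ and $B_i$ are free. Branching on the data $x$ and thresholding its singular values are outside this model. One linear formula is $\M^\dagger$, which returns the feasible point of least Frobenius norm.

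Let $\lambda(\M)$ be the best ratio of a linear formula, and $\rho_d(\M)$ the infimum of the ratios of formulas of degree $d$. We write $\Lambda_k(n)$ and $\Lambda_k(n,d)$ for their suprema over all problems \eqref{eq:system} with $Z\in\R^{n\times n}$, and $\Lambda_{\mathrm S}(n)$ and $\Lambda_{\mathrm S}(n,d)$ for their suprema over all problems \eqref{eq:syl}. The results of \cite{lsy,ys} give $\Lambda_1(n)=1$.

Dokmani\'c and Gribonval \cite{dg} used the same ratio to compare linear substitutes for $\ell_p$ minimization. It is the norm of a projection, which links our question to classical work. Arazy and Friedman \cite{af} described the projections of norm one on the complex trace class. Triangular truncation has norm $\frac1\pi\ln n+O(1)$ \cite{kp,acn}. Hadamard and conference matrices give subspaces of $\ell_1^n$ on which all projections have norm at least about $\frac12\sqrt n$ \cite{sob,kll}. These two examples are specified entry by entry, through many constraints. We will show that the first is a limit of problems with two equations and is, up to an additive $\frac12$, the worst of them. The second can be reached with three equations or with one Sylvester equation. We then prove lower and upper bounds on the degree that a rational formula needs in order to do substantially better.

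\section{Linear Solutions to Problems \eqref{eq:system} and \eqref{eq:syl}}
The norm of a linear map on $\R^{n\times n}$ is always the one induced by the nuclear norm. Let $\Delta$ be the map that sets the entries below the diagonal to zero, and let $\tau(n)=\norm{\Delta}$. The worst-case ratios of linear formulas are as follows.

\begin{theorem}[Linear formulas]\label{thm:linear}
For every $\M$, the ratio of $\M^\dagger$ is at most $(1+\sqrt n)/2$. Moreover:
\begin{enumerate}
\item[(i)] $\tau(n)\le\Lambda_2(n)\le\tau(n)+\frac12$, and $\M^\dagger$ satisfies the upper bound. In particular,
\[
\tfrac1\pi\ln n\le\Lambda_2(n)\le\tfrac1\pi\ln n+2.
\]
\item[(ii)] For $k\ge3$ we have $\Lambda_k(n)=(\frac12+o(1))\sqrt n$, and $\Lambda_k(n)=(1+\sqrt n)/2$ for $n=4,16,64,\dots$.
\item[(iii)] $\Lambda_{\mathrm S}(n)=(\frac12+o(1))\sqrt n$.
\end{enumerate}
\end{theorem}

The same numbers limit the stability of every solver, whether or not it is given by a formula.

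\begin{corollary}
Suppose $f:\Y\to\R^{n\times n}$ satisfies $\M f(x)=x$ and $\norm{f(x)-f(x')}_*\le\kappa\opt(x-x')$ for all $x,x'$. Then $\kappa\ge\lambda(\M)$. Hence the lower bounds of Theorem \ref{thm:linear} hold for the worst-case Lipschitz constant of any choice of minimizers.
\end{corollary}
\begin{proof}
By Rademacher's theorem $f$ is differentiable at some point. Its derivative there is a linear formula of ratio at most $\kappa$.
\end{proof}

We need some notation and five lemmas. A \emph{rectangle} is a space $U\boxtimes V=\spn\{uv^T:u\in U,\ v\in V\}$, where $U,V\subseteq\R^n$ are subspaces. In problem \eqref{eq:system},
\begin{equation}\label{eq:kernel}
(\ker\M)^\perp=U_1\boxtimes V_1+\dots+U_k\boxtimes V_k,
\end{equation}
where $U_i$ is the row space of $A_i$ and $V_i$ is the column space of $B_i$. Every sum of $k$ rectangles arises in this way. Subspaces are said to converge when their orthogonal projectors do. This happens when suitable bases converge to a basis of the limit, and it passes to orthogonal complements.

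For a subspace $K\subseteq\R^{n\times n}$, a \emph{projection along $K$} is a linear map $Q$ such that $QK=0$ and $Z-QZ\in K$ for all $Z$. Let $\lambda(K)$ be the least norm of such a map. The first two lemmas collect standard facts, with proofs for completeness.

\begin{lemma}\label{lem:basic}
(a) A linear formula $R$ has ratio $\norm{R\M}$, and $\lambda(\M)=\lambda(\ker\M)$.
(b) If $K_j\to K$, then $\lambda(K)\le\liminf_j\lambda(K_j)$.
(c) Every orthogonal projector $\Pi$ on $\R^{n\times n}$ has $\norm{\Pi}\le(1+\sqrt n)/2$.
\end{lemma}
\begin{proof}
(a) The map $\M$ sends the nuclear unit ball onto the unit ball of $\opt$, and $R\mapsto R\M$ is a bijection from linear formulas to projections along $\ker\M$.

(b) Let $\Pi_j$ be the orthogonal projector onto $K_j$, and let $Q_j$ be a projection along $K_j$ of least norm. The identities $Q_j\Pi_j=0$ and $\Pi_j(\Id-Q_j)=\Id-Q_j$ pass to the limit along any convergent subsequence. Such subsequences exist, since the $Q_j$ are bounded by (c).

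(c) The reflection $2\Pi-\Id$ preserves the Frobenius norm. So $\norm{(2\Pi-\Id)Z}_*\le\sqrt n\norm{Z}_F\le\sqrt n\norm{Z}_*$.
\end{proof}

\begin{lemma}\label{lem:tri}
Let $\mathcal T_n$ be the space of upper triangular matrices.
\begin{enumerate}
\item[(a)] $\lambda(\mathcal T_n^\perp)=\tau(n)$.
\item[(b)] For any $g:\{1,\dots,n\}\to\{0,\dots,n\}$, the map that keeps the entries $(i,j)$ with $i\le g(j)$ and erases the others has norm at most $\tau(n)$.
\item[(c)] $\frac1\pi\ln(2n+1)\le\tau(n)\le1+\frac1\pi(1+\ln n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The map $\Delta$ is a projection along $\mathcal T_n^\perp$. Given another one, $Q$, average $Z\mapsto DQ(DZD')D'$ over all diagonal sign matrices $D,D'$. This does not increase the norm. The average multiplies entry $(i,j)$ by $Q(e_ie_j^T)_{ij}$, which is $1$ for $i\le j$ and $0$ otherwise. So it equals $\Delta$.

(b) It suffices to test matrices $uv^T$ with unit vectors $u,v$. Put $w_l=(\sum_{g(j)=l}v_j^2)^{1/2}$ for $1\le l\le n$. Let $W_{lj}=v_j/w_l$ if $g(j)=l$ and $w_l\ne0$, and $W_{lj}=0$ otherwise. The nonzero rows of $W$ are orthonormal, $\norm{w}_2\le1$, and the image of $uv^T$ is $\Delta(uw^T)W$.

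(c) We follow known arguments (see \cite{acn,fhu}). Let $\one$ be the all-ones vector. The singular values of $\Delta(\one\one^T)$ are $\bigl(2\sin\frac{(2j-1)\pi}{4n+2}\bigr)^{-1}$ for $1\le j\le n$, and $\norm{\one\one^T}_*=n$. Hence
\[
\tau(n)\ge\frac2\pi\sum_{j=1}^n\frac1{2j-1}\ge\frac1\pi\ln(2n+1).
\]
Let $a_j=\binom{2j}{j}4^{-j}$ be the Taylor coefficients of $(1-t)^{-1/2}$, and let $\Gamma$ be the upper triangular Toeplitz matrix with first row $(a_0,\dots,a_{n-1})$. Then $\Delta(uv^T)=(\Diag(u)\Gamma)(\Gamma\Diag(v))$. Its nuclear norm is at most the product of the Frobenius norms of the two factors, and so at most $\sum_{j<n}a_j^2$. Finally, $a_0=1$ and $a_j^2\le1/(\pi j)$ for $j\ge1$.
\end{proof}

The next lemma shows that, for two equations, $\M^\dagger\M$ is an average of truncations plus a small remainder.

\begin{lemma}\label{lem:two}
The orthogonal projector $\Pi$ onto $L=U_1\boxtimes V_1+U_2\boxtimes V_2$ satisfies $\norm{\Pi}\le\tau(n)+\frac12$.
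\end{lemma}
\begin{proof}
Let $P_i$ and $P_i'$ be the orthogonal projectors onto $U_i$ and $V_i$. As in Davis's treatment of two subspaces \cite{davis}, put
\[
C=P_1+P_2-\Id,\qquad S=P_1-P_2,\qquad\text{so that}\quad C^2+S^2=\Id.
\]
Define $C'$ and $S'$ from $P_1',P_2'$ in the same way, and let
\[
\mathcal G(Z)=P_1ZP_1'+P_2ZP_2'=\tfrac12\bigl((\Id+C)Z(\Id+C')+SZS'\bigr).
\]
For $Y\in U_1\boxtimes V_1$ we have $CYC'=P_2YP_2'$, so $Y+CYC'=\mathcal G(Y)$. By symmetry and linearity this holds for all $Y\in L$. Since $\mathcal G$ vanishes on $L^\perp$, the matrix $Y=\Pi Z$ satisfies
\begin{equation}\label{eq:stein}
Y+CYC'=\mathcal G(Z).
\end{equation}

Choose orthonormal bases on the two sides so that $C=\Diag(c)$ with $c_1\ge\dots\ge c_n$, and $C'=\Diag(c')$. By the polar decomposition, $S=(\Id-C^2)^{1/2}O$ and $S'=O'(\Id-C'^2)^{1/2}$ with $O,O'$ orthogonal. If $c_ic_j'\ne-1$, then \eqref{eq:stein} gives
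\begin{equation}\label{eq:entries}
Y_{ij}=w_{ij}Z_{ij}+\tfrac12h_{ij}(OZO')_{ij},
\end{equation}
where
\[
w_{ij}=\frac{(1+c_i)(1+c_j')}{2(1+c_ic_j')},\qquad
h_{ij}=\frac{\sqrt{1-c_i^2}\sqrt{1-c_j'^2}}{1+c_ic_j'}.
\]
If $c_i=-1$, then $e_i\perp U_1+U_2$, so row $i$ of $Y$ vanishes. Likewise column $j$ vanishes if $c_j'=-1$. Thus \eqref{eq:entries} also holds for $c_ic_j'=-1$, if we set $w_{ij}=h_{ij}=0$ there.

In all cases, $w_{ij}$ is the measure of the set of $t\in(0,1)$ such that
\[
(1-t)(1+c_i)(1+c_j')>t(1-c_i)(1-c_j').
\]
For fixed $t$ and $j$, the indices $i$ satisfying this inequality form an initial segment. By Lemma \ref{lem:tri}(b), entrywise multiplication by $(w_{ij})$ has norm at most $\tau(n)$.

If $c_i=\tanh\xi_i$ and $c_j'=\tanh\xi_j'$, then
\[
h_{ij}=\sech(\xi_i+\xi_j')=\int_\R e^{\mathrm i\omega\xi_i}\,e^{\mathrm i\omega\xi_j'}\ \tfrac12\sech(\pi\omega/2)\,d\omega,
\]
and the density integrates to $1$. If $|c_i|=1$ or $|c_j'|=1$, then $h_{ij}=0$. So entrywise multiplication by $(h_{ij})$ is an average of maps $Z\mapsto DZD'$, where $D,D'$ are complex diagonal matrices with entries of modulus $0$ or $1$. Its norm is at most $1$, and \eqref{eq:entries} gives the claim.
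\end{proof}

For the lower bounds we let rectangles degenerate. A \emph{$(k,h)$-sum} is a direct sum of $k$ rectangles $U_i\boxtimes V_i$ with $\sum_i\dim U_i\le h$ and $\sum_i\dim V_i\le h$. A \emph{$(k,h)$-limit} is a limit of $(k,h)$-sums. For $m\le n$ we regard $\R^{m\times m}$ as the upper left corner of $\R^{n\times n}$, and $\diag(Z)\in\R^m$ lists the first $m$ diagonal entries of $Z$. Let $\mathcal N_m$ be the space of strictly upper triangular $m\times m$ matrices.

\begin{lemma}\label{lem:degenerate}
(a) $\mathcal T_n$ is a $(2,n+1)$-limit.
(b) Let $m\ge2$, let $L\subseteq\R^{m\times m}$ be a $(k,h)$-sum on which $\diag$ is injective, and put $F=\diag(L)$. Then $\mathcal N_m\oplus\Diag(F)$ is a $(k+2,m+h)$-limit.
\end{lemma}
\begin{proof}
For $\varepsilon>0$, let $\Theta_\varepsilon$ multiply entry $(i,j)$ by $\varepsilon^{i-j}$. This is a conjugation by a diagonal matrix, so it preserves $(k,h)$-sums and $(k,h)$-limits.

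(a) Define
\[
U_\pm=\{u:u_{n+1-i}=\pm u_i\text{ for all }i\},\qquad V_\pm=\{v:v_{n-j}=\pm v_j\text{ for all }j<n\}.
\]
Then $W=(U_+\boxtimes V_+)\oplus(U_-\boxtimes V_-)$ is a $(2,n+1)$-sum. It consists of the matrices with $Z_{ij}=Z_{n+1-i,\,n-j}$ for $j<n$, the last column being free. The pairing $(i,j)\leftrightarrow(n+1-i,n-j)$ replaces $i-j$ by $1-(i-j)$, so exactly one position in each pair has $i\le j$. Therefore $\Theta_\varepsilon W$ has the basis
\[
e_ie_n^T\quad(i\le n),\qquad e_ie_j^T+\varepsilon^{1+2(j-i)}e_{n+1-i}e_{n-j}^T\quad(i\le j<n).
\]
As $\varepsilon\to0$, this tends to the standard basis of $\mathcal T_n$.

(b) The space $\mathcal N_m$ is a copy of $\mathcal T_{m-1}$, so it is a limit of $(2,m)$-sums $W_j$. Since $\mathcal N_m\cap L=0$, the sums $W_j+L$ are eventually direct and tend to $\mathcal N_m\oplus L$. Hence every $\Theta_\varepsilon(\mathcal N_m\oplus L)$ is a $(k+2,m+h)$-limit. Take a basis of $L$ and erase its entries above the diagonal, obtaining matrices $Y_l$. The $\Theta_\varepsilon Y_l$, together with a fixed basis of $\mathcal N_m$, form a basis of $\Theta_\varepsilon(\mathcal N_m\oplus L)$. As $\varepsilon\to0$, the $\Theta_\varepsilon Y_l$ tend to a basis of $\Diag(F)$. The set of $(k+2,m+h)$-limits is closed, so the claim follows.
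\end{proof}

The last lemma transfers the classical estimate for $\ell_1^m$ \cite{sob,kll} to matrices.

\begin{lemma}\label{lem:trace}
Let $H$ be a symmetric invertible $m\times m$ matrix with entries in $[-1,1]$, and let $E$ be the span of its eigenvectors with negative eigenvalues. If a subspace $K\subseteq\R^{n\times n}$ satisfies $\Diag(E)\subseteq K$ and $\diag(K)\subseteq E$, then
\[
\lambda(K)\ge\frac{\norm{H}_*+\tr H}{2m}.
\]
\end{lemma}
\begin{proof}
Let $Q$ be a projection along $K$, and define $Q_0z=\diag(Q\Diag(z))$ for $z\in\R^m$. Since $\norm{\diag(Z)}_1\le\norm{Z}_*$, each column of $Q_0$ has $\ell_1$-norm at most $\norm{Q}$. So $\tr(HQ_0)\le m\norm{Q}$.

The hypotheses give $Q_0E=0$ and $z-Q_0z\in E$ for all $z$. With respect to $E\oplus E^\perp$, the diagonal blocks of $Q_0$ are thus $0$ and $\Id$, while $H$ is block diagonal. Hence $\tr(HQ_0)$ is the sum of the positive eigenvalues of $H$, which is $(\norm{H}_*+\tr H)/2$.
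\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:linear})]
The map $\M^\dagger\M$ is the orthogonal projector onto $(\ker\M)^\perp$. So the upper bounds follow from \eqref{eq:kernel} and Lemmas \ref{lem:basic}, \ref{lem:tri}(c) and \ref{lem:two}. For the lower bounds, \eqref{eq:kernel} and Lemma \ref{lem:basic} give
\begin{equation}\label{eq:limit}
\Lambda_k(n)\ge\lambda(L^\perp)\quad\text{for every $(k,h)$-limit }L\subseteq\R^{n\times n}.
\end{equation}

(i) Take $L=\mathcal T_n$ in \eqref{eq:limit}, using Lemma \ref{lem:degenerate}(a), and apply Lemma \ref{lem:tri}.

(ii) Equations may be repeated, so it suffices to treat $k=3$. Let $H$ and $E$ be as in Lemma \ref{lem:trace}, with $2\le m\le n$. The map $\diag$ sends the rectangle $E^\perp\boxtimes\spn\{\one\}$ bijectively onto $E^\perp\subseteq\R^m$. By Lemma \ref{lem:degenerate}(b), $L=\mathcal N_m\oplus\Diag(E^\perp)$ is a $(3,2m)$-limit. The space $K=L^\perp$ satisfies the hypotheses of Lemma \ref{lem:trace}, so
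\[
\Lambda_3(n)\ge\frac{\norm{H}_*+\tr H}{2m}.
\]
For $n=m=4^s$, let $H$ be the $s$-th Kronecker power of the $4\times4$ matrix $2\Id-\one\one^T$. Then $H^2=n\Id$ and $\tr H=n$, and the bound is $(1+\sqrt n)/2$.

For general $n$ we use Paley's conference matrices \cite{paley}. For each prime $\ell\equiv1\pmod4$ there is a symmetric matrix $H_\ell$ of order $\ell+1$, with zero diagonal and entries $\pm1$ elsewhere, such that $H_\ell^2=\ell\Id$. It gives the bound $\sqrt\ell/2$. By the prime number theorem for arithmetic progressions, we can take $\ell<n$ with $\ell=(1-o(1))n$.

(iii) We first show that every $(4,n)$-sum in $\R^{n\times n}$ is a limit of kernels of Sylvester maps. After an arbitrarily small perturbation of their bases, the spaces $U_1,\dots,U_4$ are independent, and so are $V_1,\dots,V_4$. Since the sum of the rectangles was direct, it also moves arbitrarily little. Let $A$ act as the scalar $i$ on $U_i$, and as $0$ on a complement of $\sum_iU_i$. Let $B^T$ act as $i$ on $V_i$, and as $-1$ on a complement of $\sum_iV_i$. If $Au=au$ and $B^Tv=bv$, the map $Z\mapsto AZ-ZB$ multiplies $uv^T$ by $a-b$. Its kernel is therefore $\bigoplus_iU_i\boxtimes V_i$. By Lemma \ref{lem:basic},
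\[
\Lambda_{\mathrm S}(n)\ge\lambda(K)\quad\text{for every $(4,n)$-limit }K\subseteq\R^{n\times n}.
\]

To keep the constant $\frac12$, we need rectangles with short sides whose diagonals span $E$. Choose a prime $\ell\equiv1\pmod4$ with $(\ell+1)(\ell+2)\le n$ and $\ell=(1-o(1))\sqrt n$. Put $m=(\ell+1)^2$ and $H=H_\ell\otimes H_\ell$. The eigenspaces $E_\pm$ of $H_\ell$ for $\pm\sqrt\ell$ have dimension $(\ell+1)/2$, and the negative eigenspace of $H$ is $E=(E_+\otimes E_-)\oplus(E_-\otimes E_+)$. Let
\[
L=(E_+\otimes\one)\boxtimes(\one\otimes E_-)+(E_-\otimes\one)\boxtimes(\one\otimes E_+)\ \subseteq\ \R^{m\times m}.
\]
Since $\diag\bigl((u\otimes\one)(\one\otimes v)^T\bigr)=u\otimes v$, we have $\diag(L)=E$. The dimensions of the two rectangles add up to $\dim E$. So $L$ is a $(2,\ell+1)$-sum on which $\diag$ is injective. As $m+\ell+1\le n$, Lemma \ref{lem:degenerate}(b) shows that $K=\mathcal N_m\oplus\Diag(E)$ is a $(4,n)$-limit. Finally $\norm{H}_*=m\ell$ and $\tr H=0$, so Lemma \ref{lem:trace} gives $\lambda(K)\ge\ell/2$.
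\end{proof}

\section{Rational Solutions to Problems \eqref{eq:system} and \eqref{eq:syl}}
A rational formula can adapt to the data, for instance by solving a least squares problem whose weights are polynomials in $x$. Such formulas can come arbitrarily close to the optimum, but in the worst case their degree must grow like a power of $n$.

\begin{theorem}[Rational formulas]\label{thm:rational}
Let $n\ge3$ and $d\ge1$.
\begin{enumerate}
\item[(i)] For an absolute constant $c$,
\[
\Lambda_2(n,d)\ge\frac1\pi\ln\frac{n}{d^4\ln^8n}-c.
\]
\item[(ii)] Both $\Lambda_3(n,d)$ and $\Lambda_{\mathrm S}(n,d)$ are at least $(\frac18-o(1))\sqrt n/d^2$, where $o(1)$ depends only on $n$.
\item[(iii)] For $0<\varepsilon\le1$, every $\M$ has a formula of degree $O(n^3\varepsilon^{-2}\ln(n/\varepsilon))$ and ratio at most $1+\varepsilon$, whose denominator is positive for $x\ne0$.
\end{enumerate}
\end{theorem}

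Two corollaries are immediate. The first combines (i) with Theorem \ref{thm:linear}(i).

\begin{corollary}
If $d=n^{o(1)}$, then $\Lambda_2(n,d)=(\frac1\pi+o(1))\ln n$. So for two equations, $\M^\dagger$ has asymptotically the best worst-case ratio among all rational formulas of subpolynomial degree.
\end{corollary}

The second describes the jump in degree when one leaves the category of \cite{lsy}.

\begin{corollary}
Fix $\rho>1$, and consider the least $d$ such that every problem in a given class has a formula of degree $d$ and ratio at most $\rho$. For \eqref{eq:system} with $k=1$, it is $1$. For \eqref{eq:system} with any $k\ge2$, and for \eqref{eq:syl}, it is $\Omega(n^{1/4}/\ln^2n)$ and $O(n^3\ln n)$.
\end{corollary}

The lower bounds use two lemmas that turn a rational formula into a linear one. We recall the inequalities of Markov and Bernstein \cite{be}. They extend to polynomials $f$ of degree at most $d$ with values in a normed space, by composing with linear functionals. Markov's inequality gives $\norm{f'(0)}\le2d^2b$ if $\norm{f}\le b$ on $[0,1]$. Bernstein's gives $\norm{f'(t)}\le db/\sqrt{T^2-t^2}$ if $\norm{f}\le b$ on $[-T,T]$. Applying the latter to $f$, and then to $f'$ on $[-T/2,T/2]$, we obtain
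\begin{equation}\label{eq:bernstein}
\norm{f'(t)}\le\frac{2db}{T},\qquad\norm{f''(t)}\le\frac{8d^2b}{T^2}\qquad(|t|\le1,\ T\ge4).
\end{equation}

\begin{lemma}\label{lem:markov}
For every $\M$ we have $\rho_d(\M)\ge\lambda(\M)/(4d^2)$.
\end{lemma}
\begin{proof}
Let $p,q$ satisfy \eqref{eq:formula} with $\rho<\infty$. Choose $x_0$ maximizing $|q|$ on the unit ball of $\opt$, and scale $p$ and $q$ so that $q(x_0)=1$. The polynomial $g(x)=p(x)-q(x)p(x_0)$ has nuclear norm at most $2\rho$ on this ball, and $\M g(x)=q(x)(x-x_0)$. So its derivative $R$ at $x_0$ is a linear formula. If $\opt(y)\le1$, Markov's inequality on the segments from $x_0$ to $\pm y$ gives $\norm{R(\pm y-x_0)}_*\le4d^2\rho$. Taking half the difference gives $\norm{Ry}_*\le4d^2\rho$.
\end{proof}

For two equations, Lemma \ref{lem:markov} says nothing once $d$ exceeds $\sqrt{\ln n}$. The next lemma removes the factor $d^2$ by using many copies of one problem. Its second step, which freezes a few influential blocks, is in the spirit of regularity lemmas for polynomials \cite{dstw}.

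\begin{lemma}[Linearization]\label{lem:copies}
There is an absolute constant $c_0$ with the following property. Let $\M_0$ be a nonzero linear map on $\R^{m\times m}$, let $r\ge2$ and $n\ge rm$, and let $\M$ apply $\M_0$ to each of the $r^2$ blocks of the upper left $rm\times rm$ corner of $Z\in\R^{n\times n}$. Then
\[
\rho_d(\M)\ge\Bigl(1-c_0\frac{d\ln r}{r^{1/4}}\Bigr)\lambda(\M_0).
\]
\end{lemma}
\begin{proof}
Put $\delta=dr^{-1/4}\ln r$, $T=r^{3/4}$ and $\lambda_0=\lambda(\M_0)$. Let $\Y_0$ be the range of $\M_0$, with its norm $\opt$. By taking $c_0$ large, we may assume that $\delta$ is below a small absolute constant. In particular $T\ge8d$. All constants in $O(\cdot)$ are absolute. Let $p,q$ satisfy \eqref{eq:formula} for $\M$, with $\rho<\infty$.

\emph{First, we restrict to block diagonal data.} Some care is needed because $q$ might vanish on all such data. Fix $x^\circ$ with $q(x^\circ)\ne0$. For block diagonal $x=(x_1,\dots,x_r)\in\Y_0^r$, expand $q(x+tx^\circ)$ in powers of $t$. Let $t^j$ be the lowest power whose coefficient is not identically zero in $x$. By \eqref{eq:formula}, $p(x+tx^\circ)$ is divisible by $t^j$ as well. Dividing by $t^j$ and letting $t\to0$, we see that the two coefficients of $t^j$ satisfy \eqref{eq:formula} on block diagonal data. They have degree at most $d$, and we call them $p$ and $q$ again.

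Let $p_i$ be the $i$-th diagonal block of $p$. We have $\sum_i\norm{p_i}_*\le\norm{p}_*$ and $\opt(x)\le\sum_i\opt(x_i)$. Hence
\begin{equation}\label{eq:blocks}
\M_0p_i(x)=q(x)x_i,\qquad\sum_i\norm{p_i(x)}_*\le\rho\,|q(x)|\sum_i\opt(x_i).
\end{equation}

We will test \eqref{eq:blocks} on random data. The linear formulas for $\M_0$ form an affine space at distance $\lambda_0$ from zero in the operator norm. By the Hahn--Banach theorem, some functional of dual norm one is at least $\lambda_0$ on this space. The dual unit ball is the convex hull of the functionals $R\mapsto\langle G,Ry\rangle$, where $\opt(y)\le1$ and $G$ has spectral norm at most $1$. So there is a random pair $(y,G)$ with these bounds, taking finitely many values, such that
\begin{equation}\label{eq:dual}
\E\langle G,Ry\rangle\ge\lambda_0\quad\text{for every linear formula $R$ for $\M_0$}.
\end{equation}
Multiplying the pair by an independent random sign, we also get $\E G=0$. Let $(y_i,G_i)$, $1\le i\le r$, be independent copies of it.

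\emph{Second, we freeze a few blocks.} Let $J\subseteq\{1,\dots,r\}$ and $w=(w_i)_{i\in J}$ with $\opt(w_i)\le T$. Let $x(w)$ be the random point with blocks $w_i$ for $i\in J$ and $y_i$ for $i\notin J$. Define
\[
N_s=\max_{|J|\le s}\ \max_w\ \norm{q(x(w))}_{L^2}.
\]
This sequence is nondecreasing. It is bounded by $N_r>0$, the maximum of $|q|$ on the set where $\opt(x_i)\le T$ for all $i$.

Let $\E_i$ be the operator on polynomials that substitutes $y_i$ for $x_i$ and takes the expectation. These operators commute, which gives the Hoeffding decomposition
\[
q=\sum_{J}\ \prod_{i\in J}(1-\E_i)\prod_{i\notin J}\E_i\ q.
\]
A monomial of $q$ involves at most $d$ blocks, so the terms with $|J|>d$ vanish. At a point with $\opt(x_i)\le T$ for all $i$, each remaining term is a signed sum of $2^{|J|}$ expectations, each of absolute value at most $N_d$. Thus
\[
N_r\le\sum_{j\le d}\binom rj2^jN_d\le(2r+1)^dN_d.
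\]
Consequently $0<N_{s+1}\le2N_s$ for some $s$ with $d\le s\le d+d\log_2(2r+1)$.

Fix $J$ and $w$ attaining $N_s$, write $x=x(w)$, and scale $p$ and $q$ so that $\norm{q(x)}_{L^2}=1$. For $i\notin J$ and a fixed $v\in\Y_0$, let $x^{i,v}$ be $x$ with its $i$-th block replaced by $v$. Then
\begin{equation}\label{eq:frozen}
\norm{q(x^{i,v})}_{L^2}\le2\qquad\text{whenever }\opt(v)\le T.
\end{equation}
For these points, and for $x$ itself, the values of $\opt$ on the blocks add up to at most
\[
M=r+(s+1)T=(1+O(\delta))\,r.
\]

\emph{Third, we extract a linear formula from each free block.} For $i\notin J$ put $q_i=q(x^{i,0})$. If $\opt(v)\le1$, apply \eqref{eq:bernstein} and \eqref{eq:frozen} to the $L^2$-valued polynomial $t\mapsto q(x^{i,tv})$. This gives $\norm{q(x^{i,v})-q_i}_{L^2}\le4d/T$. Averaging the square over $v=y_i$, we obtain
\begin{equation}\label{eq:influence}
\norm{q(x)-q_i}_{L^2}\le4d/T,\qquad\text{and hence}\qquad\E q_i^2\ge1-8d/T.
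\end{equation}
Also $\E q_i^2>0$, since $4d/T<1$. Consider the polynomial map
\[
F_i(v)=\E\bigl[q_i\,p_i(x^{i,v})\bigr],\qquad v\in\Y_0,
\]
of degree at most $d$, and let $R_i$ be its linear part. By \eqref{eq:blocks}, $\M_0F_i(v)=\E[q_i\,q(x^{i,v})]\,v$. Comparing linear parts shows that $R_i/\E q_i^2$ is a linear formula for $\M_0$.

By \eqref{eq:blocks}, \eqref{eq:frozen} and the Cauchy--Schwarz inequality, $\norm{F_i(v)}_*\le4\rho M$ for $\opt(v)\le T$. So \eqref{eq:bernstein} and Taylor's theorem give
\[
\norm{F_i(v)-F_i(0)-R_iv}_*\le16d^2\rho M/T^2\qquad(\opt(v)\le1).
\]
The pair $(y_i,G_i)$ is independent of the other blocks, and $\E G_i=0$. Using \eqref{eq:dual} and \eqref{eq:influence}, we get
\begin{equation}\label{eq:lower}
\E\bigl[q_i\langle G_i,p_i(x)\rangle\bigr]=\E\langle G_i,F_i(y_i)\rangle\ge\Bigl(1-\frac{8d}T\Bigr)\lambda_0-\frac{16d^2\rho M}{T^2}.
\end{equation}

\emph{Finally, we sum over the free blocks.} We have $\max_i|q_i|\le|q(x)|+(\sum_i|q_i-q(x)|^2)^{1/2}$, where $i\notin J$. By \eqref{eq:blocks}, \eqref{eq:influence} and the Cauchy--Schwarz inequality,
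\[
\sum_{i\notin J}\E\bigl[q_i\langle G_i,p_i(x)\rangle\bigr]\le\rho M\,\E\Bigl[|q(x)|\max_{i\notin J}|q_i|\Bigr]\le\rho M\Bigl(1+\frac{4d\sqrt r}T\Bigr).
\]
Together with \eqref{eq:lower}, this yields
\[
(r-s)\Bigl(1-\frac{8d}T\Bigr)\lambda_0\le\rho M\Bigl(1+\frac{4d\sqrt r}T+\frac{16d^2r}{T^2}\Bigr).
\]
The quantities $s/r$, $d/T$, $d\sqrt r/T$ and $M/r-1$ are all $O(\delta)$. Hence $\rho\ge(1-O(\delta))\lambda_0$.
\end{proof}

Taking copies in this way does not increase the number of equations, so the lemma applies to problem \eqref{eq:system}.

\begin{proof}[Proof (of Theorem \ref{thm:rational})]
(i) Let $r=\lceil d^4\ln^8n\rceil\ge2$ and $c=(c_0+\ln2)/\pi$. If $r>n$ or $\ln n\le c_0$, the asserted bound is negative and there is nothing to prove. Otherwise put $m=\lfloor n/r\rfloor\ge1$. If $\M_0$ is given by two equations with coefficients $A_i,B_i$, then the map $\M$ of Lemma \ref{lem:copies} is given by two equations with coefficients $\Id_r\otimes A_i$ and $\Id_r\otimes B_i$, padded with zeros. Also $dr^{-1/4}\ln r\le1/\ln n$. Take the supremum over $\M_0$, and use $\Lambda_2(m)\ge\tau(m)\ge\frac1\pi\ln(2m+1)\ge\frac1\pi\ln\frac nr$. This gives
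\[
\Lambda_2(n,d)\ge\Bigl(1-\frac{c_0}{\ln n}\Bigr)\frac1\pi\ln\frac nr\ge\frac1\pi\ln\frac nr-\frac{c_0}\pi.
\]
The claim follows since $r\le2d^4\ln^8n$.

(ii) Combine Lemma \ref{lem:markov} with Theorem \ref{thm:linear}(ii) and (iii).

(iii) We average weighted least squares solutions, using the variational description of the nuclear norm familiar from \cite{aep}. For a positive definite $W$, let $R_Wx$ be the feasible $Z$ minimizing $\tr(Z^TW^{-1}Z)$, and let $g_W(x)$ be the minimum value multiplied by $\tr W$. Then $R_W$ is a linear formula and $g_W$ is a quadratic form. Since $\norm{Z}_*\le\|W^{1/2}\|_F\|W^{-1/2}Z\|_F$,
\[
\norm{R_Wx}_*^2\le g_W(x).
\]

Put $\eta=\varepsilon/3$ and $b=n/\eta$. By the usual volume bound, the positive semidefinite matrices of trace one contain an $(\eta/n)$-net, in the spectral norm, with at most $(3n/\eta)^{n^2}$ elements. Add $(2\eta/n)\Id$ to each element, and call the resulting set $\mathcal W$. With the quadratic form $f(x)=\|\M^\dagger x\|_F^2$, we have
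\[
f(x)\le\opt(x)^2,\qquad g_W(x)\le(1+2\eta)\frac n{2\eta}f(x)\le bf(x)\qquad(W\in\mathcal W).
\]
For a positive integer $j$, define
\[
\omega_W(x)=\bigl(2bf(x)-g_W(x)\bigr)^j,\qquad q(x)=\sum_{W\in\mathcal W}\omega_W(x),\qquad p(x)=\sum_{W\in\mathcal W}\omega_W(x)R_Wx.
\]
This is a formula of degree $2j+1$, and all the weights are positive for $x\ne0$.

Fix $x\ne0$ and a nuclear norm minimizer $Z$. Some $W_0\in\mathcal W$ satisfies $W_0\succeq(ZZ^T)^{1/2}/\norm{Z}_*+(\eta/n)\Id$. Then $\tr(Z^TW_0^{-1}Z)\le\norm{Z}_*^2$, so $g_{W_0}(x)\le(1+2\eta)\opt(x)^2$. If $g_W(x)>(1+3\eta)\opt(x)^2$, it follows that
\[
\frac{\omega_W(x)}{q(x)}\le\frac{\omega_W(x)}{\omega_{W_0}(x)}\le\Bigl(1-\frac{\eta\opt(x)^2}{2bf(x)}\Bigr)^j\le e^{-j\eta/(2b)}.
\]
For these $W$ we use $\norm{R_Wx}_*\le\sqrt b\,\opt(x)$, and for the others $\norm{R_Wx}_*\le\sqrt{1+3\eta}\,\opt(x)$. The ratio is therefore at most
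\[
\sqrt{1+3\eta}+|\mathcal W|\sqrt b\,e^{-j\eta/(2b)}.
\]
This is at most $1+\varepsilon$ for $j=\lceil(2b/\eta)\ln(|\mathcal W|\sqrt b/\eta)\rceil=O(n^3\varepsilon^{-2}\ln(n/\varepsilon))$.
\end{proof}

\section{Conclusion}
The closed form of Liu, Sun and Yan is exact and linear in the data. With a second equation, linear formulas lose a factor $\frac1\pi\ln n+O(1)$ in the worst case, and Lemma \ref{lem:copies} shows that rational formulas of subpolynomial degree lose asymptotically as much. With a third equation, or with the extra term in \eqref{eq:syl}, linear formulas do asymptotically no better than they do for arbitrary linear constraints.

Three limitations remain. The hard instances come from degenerating coefficient matrices, so the lower bounds do not describe typical or well-conditioned dictionaries. The formula in Theorem \ref{thm:rational}(iii) sums exponentially many terms, so it bounds the degree without giving an efficient algorithm. Finally, the exponent of the degree needed for a bounded ratio is determined only to lie between $1/4$ and $3$.

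\end{document}
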